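# A Non-Gaussian Posterior Limit and Loss of Coverage for Mean Survival in Weibull Mixture Accelerated Failure Time Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirichlet mixture of Weibull distributions studied by Ghosh and Ghosal has a consistent posterior for the mean survival time, even when follow-up is bounded. An exactly solvable example shows that consistency cannot in general be strengthened to asymptotic normality or to valid interval estimates. In the example, the base measure is the arcsine law on a compact range of Weibull rates, follow-up is bounded with a power law at its endpoint, and the logarithm of the true mixing density is integrable under the base measure. Along a set of sample sizes of logarithmic density one, the posterior of the mean, centered at the true value and rescaled, alternates between two explicit nonrandom limits with compact support. If the range of rates is wide enough, the coverage of equal-tail posterior intervals tends to zero along this set. The posterior nevertheless contracts at the best locally uniform rate, which is slower than every power of the sample size.

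## 1. Introduction

An accelerated failure time (AFT) model describes the effect of covariates directly through the mean survival time. Ghosh and Ghosal (2006) took the baseline distribution to be a scale mixture of Weibull distributions and put a Dirichlet process prior on the mixing distribution. Under compactness assumptions they proved posterior consistency for all the parameters, and hence for the mean. Their theorem does not require follow-up to be long. It is natural to ask whether the posterior also reports its own error correctly.

Most work on mean survival avoids extrapolation. Susarla and Van Ryzin (1980) need censoring times that extend as far as the failure times, and Ding and Nan (2015) use unbounded covariates instead. Brown and Grabovsky (2024) quantified the instability of extrapolating a mixture of exponentials in a deterministic setting. For Weibull mixtures, Heckman and Singer (1984) and Ishwaran (1996) studied identifiability and rates for the finite-dimensional parameters.

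On the Bayesian side, Franssen et al. (2024) proved Bernstein–von Mises theorems for regular parameters of certain Dirichlet mixtures. Such theorems can fail in infinite-dimensional models (Cox, 1993; Freedman, 1999). The failure closest to ours is due to Knapik et al. (2013), who found coverage tending to zero or one in a severely ill-posed white noise model with a Gaussian prior. Their posterior is Gaussian by conjugacy. We know of no earlier limit law for the posterior of an extrapolated functional in a Dirichlet mixture.

This article gives (a) such a limit law, with the shape and the regression coefficients unknown, (b) the resulting coverage probabilities, and (c) a matching lower bound for all estimators. The mechanism is as follows. The data determine about $\log n/(2\log\log n)$ canonical moments of an exponential tilt of the mixing distribution. The remaining canonical moments keep their prior distribution, and they account for the whole error in the mean to first order.

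The model and assumptions are set out in Section 2. The limit theorem and the lower bound are stated in Section 3, and coverage is treated in Section 4. The theorems are proved in Appendix A.

## 2. The Model and the Prior

Let $T$ be a failure time, $C$ a censoring time and $Z\in\mathbb R^p$ a covariate, with $T$ and $C$ independent given $Z$. We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. The model is

$$S(t|z)=S_H\big((te^{-z^T\beta})^\alpha\big),\qquad S_H(x)=\int_a^be^{-\lambda x}\,dH(\lambda),$$

where $0<a<b<\infty$ and $H$ is a probability measure. Thus $H$ is the distribution of the Weibull rate $\lambda$, as in the BUGS code of Ghosh and Ghosal. Their text uses the scale $\lambda^{-1/\alpha}$.

Write $\theta=(\alpha,\beta,H)$, and let $P_\theta$ be the law of one observation. For a fixed $z$, the mean survival time is

$$\psi(\theta)=E(T|Z=z)=\Gamma(1+1/\alpha)\,e^{z^T\beta}\int\lambda^{-1/\alpha}\,dH(\lambda).$$

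True values are written $\theta_0=(\alpha_0,\beta_0,H_0)$, $P_0$, $\psi_0$ and $S_0=S_{H_0}$. The following conditions are assumed throughout.

**(A1)** Under the prior $\Pi$, $H\sim DP(M,H_b)$, where $M>0$ and $H_b$ has the arcsine density $\pi^{-1}\{(\lambda-a)(b-\lambda)\}^{-1/2}$. Independently, $(\alpha,\beta)$ has a density with compact support in $(0,\infty)\times\mathbb R^p$, which is positive and continuous at $(\alpha_0,\beta_0)$.

**(A2)** $Z$ is bounded and has a nonsingular covariance matrix. For some $\tau<\infty$ and $\gamma\ge0$, the standardized censoring time $V=(Ce^{-Z^T\beta_0})^{\alpha_0}$ lies in $(0,\tau]$, and $G(x)=P(V>x)\asymp(\tau-x)^\gamma$ on $[0,\tau)$.

**(A3)** The density $H_0'$ of the absolutely continuous part of $H_0$ satisfies $\int\log H_0'\,dH_b>-\infty$.

Condition (A2) holds, for example, if $C$ is constant and $Z$ is uniform on a cube. The proportion censored may be arbitrarily small. Condition (A3) holds for every density bounded away from zero, and in particular for $H_0=H_b$.

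## 3. Limit of the Posterior Distribution

Put

$$\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad\sigma_0=1,\qquad\sigma_j=\frac{\{\tau(b-a)/16\}^j}{(j-1)!}\quad(j\ge1).$$

Let $k_n$ be the largest $k$ with $\sqrt n\,\sigma_k\ge1$, so that $k_n\sim\log n/(2\log\log n)$. We leave out the sample sizes near which $k_n$ jumps, and keep

$$\mathcal N=\{n:\ k_n\ge2,\ \ \sqrt n\,\sigma_{k_n}\ge\log k_n,\ \ \sqrt n\,\sigma_{k_n+1}\le1/\log k_n\}.$$

On the scale of $\log n$, the block $\{n:k_n=k\}$ has length $2\log k+O(1)$, of which $O(\log\log k)$ is removed. Hence $\mathcal N$ has logarithmic density one.

Define two probability densities on $(-1,1)$ by

$$q_0(\xi)\propto\frac{(1-\xi^2)^{M-1/2}}{(1-\rho\xi)^M(1+\rho\xi)^{M+1}},\qquad q_1(\xi)\propto\frac{(1+\xi)^{M-1}(1-\xi)^M}{(1-\rho^2\xi^2)^{M+1/2}}.\tag{1}$$

**Theorem 1.** *Assume (A1)–(A3). There is a constant $c_0>0$ for which the following holds with*

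$$r_n=c_0\,k_n^{1/\alpha_0-1}\rho^{k_n}.$$

*Let $i\in\{0,1\}$, and let $n\to\infty$ through the $n\in\mathcal N$ with $k_n\equiv i \pmod 2$. Then*

$$\sup_x\Big|\Pi\Big(\frac{\psi-\psi_0}{r_n}\le x\ \Big|\ \mathrm{data}\Big)-\int_{-\infty}^xq_i(\xi)\,d\xi\Big|\to0\quad\text{in }P_0^n\text{-probability.}$$

The centering is at the true value, and no sampling noise survives in the limit. The limits depend only on $M$ and $a/b$. In fact, $q_0$ is the *prior* density of $\rho^{-1}(\Lambda-1)/(\Lambda+1)$, where $\Lambda=\sqrt{ab}\int\lambda^{-1}dH$. This is the case $k=0$ of the calculation in Lemma 1 below.

The scale satisfies $r_n=\exp\{-(\tfrac12+o(1))\log(1/\rho)\log n/\log\log n\}$. The next theorem shows that the prior is not responsible for its slow decay.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) As $n\to\infty$ through all integers, $\Pi(|\psi-\psi_0|>2\rho^{-2}r_n\mid\mathrm{data})\to0$ in probability.*

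*(b) For each $\xi\in(-\rho,\rho)$ there are parameters $\theta_n=(\alpha_0,\beta_0,H_n)$ with*

$$\|P_{\theta_n}^n-P_0^n\|_1\to0,\qquad\{\psi(\theta_n)-\psi_0\}/r_n\to\xi.$$

*Along $\mathcal N$, this holds for each $\xi\in(-1,1)$.*

Thus, for $\xi\neq0$, no estimator has error $o_P(r_n)$ under both $\theta_0$ and $\theta_n$, even if $\alpha_0$, $\beta_0$ and the censoring distribution are known.

## 4. Coverage of Posterior Intervals

Let $\epsilon_i=\int_0^1q_i$. This is the limiting posterior probability that $\psi$ exceeds its true value.

**Corollary 1.** *Assume (A1)–(A3) and let $n\to\infty$ as in Theorem 1. The posterior median of $\psi$ is below $\psi_0$ with probability tending to one. The coverage of the equal-tail interval of level $1-2\epsilon$ tends to zero if $\epsilon_i<\epsilon$, and to one if $\epsilon_i>\epsilon$. For fixed $M$, both $\epsilon_0$ and $\epsilon_1$ tend to zero as $b/a\to\infty$. For $M=1$, both are at most $2(a/b)^{1/4}$.*

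**Proof.** By (1), $q_i(\xi)<q_i(-\xi)$ for $0<\xi<1$, so $\epsilon_i<1/2$. The rescaled posterior quantiles converge in probability to those of $q_i$. This gives the first two assertions.

On $(0,1)$, the expressions in (1) are bounded by a multiple of $(1-\xi)^{-1/2}$, uniformly in $\rho$. As $\rho\to1$, both tend to $(1-\xi)^{-1/2}(1+\xi)^{-3/2}$, which is not integrable at $-1$. Fatou's lemma gives $\epsilon_i\to0$.

For $M=1$, put $c=\sqrt{1-\rho^2}\le2(a/b)^{1/4}$. The two expressions have total integrals $\pi/(2c)$ and $2/c$. On $(0,1)$ each is at most $(1-\xi^2)^{-1/2}$, whose integral is $\pi/2$. Hence $\epsilon_i\le c$. □

The code of Ghosh and Ghosal uses $M=1$ and rates in $[e^{-10},e^{10}]$. With these constants and an arcsine base measure, $\epsilon_i\le2e^{-5}<0.014$. Along $\mathcal N$, the 95% interval therefore lies entirely below the true mean with probability tending to one. This happens for every $H_0$ satisfying (A3), including the prior guess $H_b$ itself.

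The example has limitations. The code uses a log-uniform base measure and a finite approximation to the Dirichlet process, and neither is covered here. The integer $k_n$ grows very slowly, so no claim is made about moderate samples. Finally, the good coverage reported by Ghosh and Ghosal concerns $\alpha$ and $\beta$, and is not contradicted.

## Appendix A: Proofs of the Main Results

We use four lemmas. The first gives coordinates adapted to the prior, and the second gives coordinates adapted to the likelihood. The third passes from one system to the other, and the fourth expands the likelihood. The letters $K,c$ and the symbols $\lesssim,\asymp$ involve positive constants that may depend on the prior, on $\theta_0$ and on the law of $(Z,C)$.

Write $\lambda=\bar\lambda-\ell\cos\vartheta$, where $\bar\lambda=(a+b)/2$, $\ell=(b-a)/2$ and $\vartheta\in[0,\pi]$. Introduce an auxiliary variable $s\sim\mathrm{Gamma}(M,1)$, independent of $\theta$ and the data, and put

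$$d\mu=se^{-\lambda\tau/2}dH,\qquad m_0=\mu[a,b],\qquad m_j=2\int\cos j\vartheta\,d\mu\quad(j\ge1).$$

The measure $\mu$ determines $(s,H)$. A superscript $0$ refers to $(s,H)=(1,H_0)$, and $D_j=m_j-m_j^0$. The $D_j$ are uniformly bounded when $s\le2$.

We recall some facts from Chapters 1 and 2 of Simon (2005), applied to the symmetric lift of $\mu$ to the circle. If $\mu$ has infinite support, the Schur algorithm

$$\mathbf m(w)=\sum_{j\ge0}m_jw^j=m_0\frac{1+\phi_0(w)}{1-\phi_0(w)},\qquad\phi_{j-1}=w\,\frac{\zeta_j+\phi_j}{1+\zeta_j\phi_j}\tag{2}$$

defines numbers $\zeta_j\in(-1,1)$ and analytic functions with $|\phi_j(w)|\le|w|$ on the unit disc. The $\zeta_j$ are the Verblunsky coefficients, or the canonical moments up to an affine map. The map $\mu\mapsto(m_0,\zeta_1,\zeta_2,\dots)$ is a bijection onto $(0,\infty)\times(-1,1)^\infty$. The vectors $(m_0,\dots,m_k)$ and $(m_0,\zeta_1,\dots,\zeta_k)$ determine each other. By Szegő's theorem, (A3) implies $\sum_j(\zeta_j^0)^2<\infty$.

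Put $\xi_k=\phi_k(\rho)/\rho$, which is a function of $(\zeta_j)_{j>k}$. Let $\mathrm B(A,B)$ be the law with density proportional to $(1+\zeta)^{A-1}(1-\zeta)^{B-1}$. Let $(A_j,B_j)$ equal $(M+\frac12,M+\frac12)$ for odd $j$ and $(M,M+1)$ for even $j$. Finally, let $\mathcal B_k=\bigotimes_{j>k}\mathrm B(A_j,B_j)$.

**Lemma 1.** *(a) The prior law of $(m_0,\zeta)$ is proportional to $m_0^{M-1}e^{-s}\,dm_0\,\mathcal B_0(d\zeta)$. (b) Under $\mathcal B_k$, the variable $\xi_k$ has density $q_{k\bmod2}$.*

The ingredients of this lemma are known. Dirichlet processes arise from beta ensembles at high temperature (Nakano et al., 2025), the gamma process is quasi-invariant under tilting (Tsilevich et al., 2001), and continued fractions of this type were solved by Asci et al. (2008).

**Proof.** (a) Take $\nu$ atoms $x_l=2\cos\vartheta_l$ whose density with respect to independent arcsine laws is proportional to $\prod_{l<l'}|x_l-x_{l'}|^{2t}$. Independently, give them $\mathrm{Dirichlet}(t,\dots,t)$ weights. Killip and Nenciu (2004, Section 5) show that the coefficients $\zeta_j$, $j<2\nu$, of this measure are independent, with laws

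$$\mathrm B\Big(\tfrac{(2\nu-j-1)t+1}2,\tfrac{(2\nu-j-1)t+1}2\Big)\ \ (j\text{ odd}),\qquad\mathrm B\Big(\tfrac{(2\nu-j)t}2,\tfrac{(2\nu-j-2)t}2+1\Big)\ \ (j\text{ even}).$$

Let $t=M/\nu$ and $\nu\to\infty$. The arcsine law on $[-2,2]$ has logarithmic energy zero, so by Jensen's inequality the normalizing integral for the atoms is at least one. The product is at most $e^{o(\nu)}$, because $[-2,2]$ has transfinite diameter one. Hoeffding's inequality now shows that the empirical distribution of the atoms tends in probability to the arcsine law.

Given the atoms, the random measure is a Dirichlet process with precision $M$ centered at their empirical distribution. It therefore converges in law to $DP(M,H_b)$. Each $\zeta_j$ is weakly continuous at measures with infinite support, so the coefficients of $DP(M,H_b)$ have law $\mathcal B_0$.

The measure $sH$ is a gamma process, with Laplace functional $f\mapsto\exp\{-M\int\log(1+f)\,dH_b\}$. Comparing Laplace functionals shows that the law of $\mu$ has a density with respect to that of $sH$, proportional to $\exp\{-\int(e^{\lambda\tau/2}-1)\,d\mu\}=e^{m_0-s}$. This proves (a).

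(b) The claimed density of $\xi_k$ is proportional to

$$(1+\xi)^{A_{k+1}-1}(1-\xi)^{B_{k+1}-1}(1-\rho\xi)^{-A_k}(1+\rho\xi)^{-B_k}.$$

Let $\xi$ have this density and be independent of $\zeta_k$, and put $\xi'=(\zeta_k+\rho\xi)/(1+\rho\zeta_k\xi)$. A change of variables shows that $(\xi',\xi)$ has density proportional to

$$(1+\xi')^{A_k-1}(1-\xi')^{B_k-1}(1+\xi)^{A_{k+1}-1}(1-\xi)^{B_{k+1}-1}(1-\rho\xi\xi')^{-2M-1}.$$

The identity

$$\int_{-1}^1(1+\xi)^{A-1}(1-\xi)^{B-1}(1-v\xi)^{-A-B}d\xi\ \propto\ (1-v)^{-A}(1+v)^{-B}$$

shows that $\xi'$ has the density claimed for $\xi_{k-1}$. Now start (2) at a large depth with the claimed law. The map $\xi\mapsto\xi'$ contracts the metric $|\operatorname{artanh}\xi-\operatorname{artanh}\tilde\xi|$ by the factor $\rho$, so the effect of the starting value vanishes as the depth increases. □

Let $\omega(x)=(\tau-x)^\gamma$. Let $\mathcal H$ be the Hilbert space of locally absolutely continuous functions on $[0,\tau)$ with $\|u\|_{\mathcal H}^2=u(0)^2+\int_0^\tau u'^2\omega<\infty$. Since $\omega$ is nonincreasing, the Cauchy–Schwarz inequality gives

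$$\sup_xu(x)^2\omega(x)\lesssim\|u\|^2_{\mathcal H},\qquad\text{and hence}\qquad\|Fu\|_{\mathcal H}\lesssim\|F\|_{C^1[0,\tau]}\|u\|_{\mathcal H}.\tag{3}$$

Let $\bar x<\infty$ bound $(Ce^{-Z^T\beta})^\alpha$ over the support of the prior. Norms in $C^2$ refer to $[0,\bar x]$. For $r>0$, let $\mathcal A_r$ be the space of sequences with finite norm $\sum_j|x_j|r^j$.

**Lemma 2.** *There are entire functions $u_0,u_1,\dots$ and a matrix $E$ with the following properties.*

*(a) $\{u_j/\sigma_j\}$ is a Riesz basis of $\mathcal H$. Also $u_0(0)>0$, $u_j(0)=0$ for $j\ge1$, and $\|u_j\|_{C^2}\le K^{j+1}\sigma_j$.*

*(b) For every $R>1$, $|E_{ij}|\le K_RR^{-|i-j|}/(j+1)$. The operator $\mathrm{Id}+E$ is invertible on every $\mathcal A_r$, and the sequence $N=(\mathrm{Id}+E)D$ satisfies*

$$sS_H-S_0=\sum_{j\ge0}N_ju_j.$$

*(c) The function $u_*(x)=\alpha_0^{-1}x(\log x)S_0'(x)$ has an expansion $\sum_{j\ge1}d_ju_j/\sigma_j$ with $\sum_{j>k}d_j^2\asymp k^{-2}$.*

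In particular, $s-1=N_0u_0(0)$, and the $N_j$ are uniformly bounded when $s\le2$.

**Proof.** (a) Put $y=x-\tau/2$. Let $J_j$ be the monic Jacobi polynomials for the weight $\omega$ on $[0,\tau]$. Their $L_2(\omega)$ norms are of order $(\tau/4)^j$. Their zeros lie in $(0,\tau)$ and sum to $j\tau/2+O(1)$ (Szegő, 1975, Chapter IV). The monic polynomials $p_0=1$ and $p_j(x)=j\int_0^xJ_{j-1}$ form an orthogonal basis of $\mathcal H$. Write $\bar p_j=p_j/\|p_j\|_{\mathcal H}$.

With $I_j$ the modified Bessel function, put

$$F_j(y)=j!\,(\ell y/2)^{-j}I_j(\ell y)=\sum_{i\ge0}\frac{j!\,(\ell y/2)^{2i}}{i!\,(j+i)!}.$$

Then $F_j=1+O(1/j)$ on bounded subsets of $\mathbb C$. For a large fixed $j_0$, define

$$v_j=\frac{(\ell/2)^j}{j!}\,p_jF_{j\vee j_0},\qquad u_j=e^{-\bar\lambda y}v_j,\qquad\bar\sigma_j=\frac{(\ell/2)^j}{j!}\|p_j\|_{\mathcal H}\asymp\sigma_j.$$

By (3), $v_j/\bar\sigma_j=\bar p_j+\varepsilon_j$ with $\|\varepsilon_j\|_{\mathcal H}\lesssim1/(j\vee j_0)$. Thus $\sum_j\|\varepsilon_j\|_{\mathcal H}^2<1$ for large $j_0$, and $\{v_j/\bar\sigma_j\}$ is a Riesz basis. Multiplication by $e^{-\bar\lambda y}$ is an isomorphism of $\mathcal H$. The other assertions follow from the definition and Cauchy's estimates.

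(b) The identity $y^{-1}I_l(\ell y)=\frac\ell{2l}\{I_{l-1}(\ell y)-I_{l+1}(\ell y)\}$ holds for $l\ge1$. For $i\le j$, it expresses $y^{-i}I_j(\ell y)$ as a combination of the $I_l(\ell y)$ with $|l-j|\le i$. The absolute values of the coefficients sum to at most $\ell^i(j-i)!/j!\le(e\ell/j)^i$. So each $v_j$ is a finite sum $\sum_lU_{lj}I_l(\ell y)$. If $p_j=\sum_ic_{ji}y^{j-i}$ and $j\ge j_0$, then

$$\sum_l|(U-\mathrm{Id})_{lj}|R^{|l-j|}\le\sum_{i=1}^j|c_{ji}|(e\ell R/j)^i.\tag{4}$$

Let $y_l$ be the zeros of $J_{j-1}$ in the variable $y$. They are bounded and have bounded sum. Hence $\prod_l(1-y_lv)=1+O(1/j)$ on the circle $|v|=A/j$, for any fixed $A$. Cauchy's estimates and the inequality $j/(j-i)\le2^i$ give

$$|c_{ji}|\le K_Aj^{-1}(2j/A)^i\qquad(1\le i<j).$$

Also $|c_{jj}|\le j\tau^j$. Taking $A=4e\ell R$, we see that (4) is $O(1/j)$.

It follows that $U-\mathrm{Id}$ is compact on each $\mathcal A_r$. If $Ux=0$ with $x\in\mathcal A_r$, then $\sum_jx_jv_j=0$, all sums converging absolutely, and (a) gives $x=0$. By the Fredholm alternative, $U$ is invertible. The inverses agree because the spaces $\mathcal A_r$ are nested.

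Put $E=U^{-1}-\mathrm{Id}=-U^{-1}(U-\mathrm{Id})$. Applying (4) in $\mathcal A_R$ and $\mathcal A_{1/R}$ gives the bound on $E_{ij}$. Finally,

$$sS_H(x)-S_0(x)=\int e^{-\lambda y}d(\mu-\mu^0)=e^{-\bar\lambda y}\sum_lD_lI_l(\ell y)=\sum_jN_ju_j(x).$$

(c) The coefficient of $u_0$ vanishes because $u_*(0)=0$. Put $v_*=e^{\bar\lambda y}u_*$. Its derivative is a nonzero multiple of $\log x$ plus a remainder that is continuously differentiable in $\varphi$, where $x=\tau\sin^2\varphi$. By Jackson's theorem, the remainder is uniformly within $o(1/k)$ of a polynomial of degree less than $k$.

The Rodrigues polynomial $\omega^{-1}\partial^j\{x^j(\tau-x)^{j+\gamma}\}$ has squared norm $(j!)^2\tau^{2j+\gamma+1}/(2j+\gamma+1)$ in $L_2(\omega)$. Integration by parts shows that its inner product with $\log x$ is $-(j-1)!\,\tau^{j+\gamma+1}/(j+\gamma+1)$. So the orthonormal coefficients of $\log x$ have exact order $j^{-3/2}$. If $Q_k$ projects onto the orthogonal complement of $p_0,\dots,p_k$, we conclude that $\|Q_kv_*\|_{\mathcal H}\asymp1/k$.

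Write $v_*=\sum_j\bar d_j(\bar p_j+\varepsilon_j)$, where $|\bar d_j|\asymp|d_j|$, and put $t_k^2=\sum_{j>k}\bar d_j^2$. Truncating the Taylor series of $F_{j\vee j_0}-1$ gives $\|Q_k\varepsilon_j\|_{\mathcal H}\lesssim2^{-(k-j)_+}/(j+1)$. Therefore

$$\big|\,\|Q_kv_*\|_{\mathcal H}-t_k\big|\lesssim\sum_{j\le k}\frac{2^{j-k}|\bar d_j|}{j+1}+\frac{t_k}{\sqrt k}=o(1/k)+o(t_k),$$

and $t_k\asymp1/k$. □

For a large constant $R$, fixed in the next proof, write $|x|_k=\sum_{j=0}^kR^{k-j}|x_j|$.

**Lemma 3.** *There are $\delta_0>0$, $c_1>0$ and positive numbers $\varpi_k$ with $\varpi_{k+1}\asymp\varpi_k$ such that the following hold for large $k$. Write $\eta=(\zeta_j)_{j>k}$.*

*(a) Each pair $(N_{\le k},\eta)$ with $|N|_k\le\delta_0$ comes from exactly one $\mu$. On this set, the prior density of the pair with respect to $\mathrm{Lebesgue}\otimes\mathcal B_k$ is $\varpi_k\exp\{O(|N|_k+1/k)\}$, uniformly in $\eta$.*

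*(b) Uniformly in $\eta$, as $k\to\infty$ and $|N|_k\to0$,*

$$\int\lambda^{-1/\alpha_0}\,d(sH-H_0)=c_1k^{1/\alpha_0-1}\rho^k\{\xi_k+o(1)\}.$$

**Proof.** (a) Fix $\eta$, and put $h_0=m_0-m_0^0$ and $h_j=\zeta_j-\zeta_j^0$ for $1\le j\le k$. Suppose $|h|_k\le\delta_1$, with $\delta_1$ small. Then $\sum_{j\le k}\zeta_j^2$ is bounded. Also $m_0$, $1-|\zeta_j|$ and $\kappa_j=\prod_{i\le j}(1-\zeta_i^2)$ are bounded away from zero for $j\le k$. These bounds do not depend on $R$.

Regard $\mathcal A_{1/R}$ as a Banach algebra of power series in $w$. For $R\ge6$, induction in (2), first for terminating sequences, gives $\|\phi_j\|\le\sum_{i\ge1}(2/R)^i|\zeta_{j+i}|$. Since $\sum_{j\le k}|\zeta_j\zeta_{j+i}|\le K+i$, we get $\sum_{j\le k}|\zeta_j|\|\phi_j\|=O(1/R)$. The chain rule gives $\partial\mathbf m/\partial m_0=1+O(1/R)$ and, for $1\le j\le k$,

$$\frac{\partial\mathbf m}{\partial\zeta_j}=\frac{2m_0\kappa_{j-1}w^j(1-\phi_j^2)}{(1-\phi_0)^2\prod_{i=1}^j(1+\zeta_i\phi_i)^2}=2m_0\kappa_{j-1}w^j\{1+O(1/R)\}.\tag{5}$$

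Thus $h\mapsto D$ is uniformly Lipschitz from $|\cdot|_k$ to the norm $\sum_{j\ge0}R^{k-j}|D_j|$.

The map $\Psi(h)=D_{\le k}$ does not involve $\eta$. By (5), its derivative is within $O(1/R+\delta_1)$ of a constant diagonal matrix whose entries are bounded above and away from zero. Fix $R\ge2/\rho$ so large, and $\delta_1$ so small, that this error is less than a quarter of the smallest entry.

Split $E$ into blocks according to whether an index exceeds $k$. Then

$$N_{\le k}=(\mathrm{Id}+E_{11})\Psi(h)+E_{12}D_{>k}.\tag{6}$$

By Lemma 2(b), the sections $E_{11}$ converge to $E$ in operator norm on $\mathcal A_{1/R}$. Hence $\mathrm{Id}+E_{11}$ and its inverse are uniformly bounded for large $k$. The nuclear norm of $E_{12}$ is at most $\sum_{i\le k<j}R^{j-i}|E_{ij}|=O(1/k)$.

By the contraction principle, (6) maps the ball $|h|_k<\delta_1$ diffeomorphically onto a set containing a fixed ball $|N|_k\le\delta_0$, and

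$$|h|_k\lesssim|N|_k+1/k.\tag{7}$$

There are no other preimages if $\delta_0$ is small. Indeed, $|N|_k\le\delta_0$ forces $s\le2$, so $D$ is bounded and (6) gives $|D|_k\lesssim\delta_0+1/k$. Such a $D_{\le k}$ lies in the image of the ball under $\Psi$, and it determines $h$.

An operator $T$ of nuclear norm $t\le1/2$ satisfies $|\operatorname{tr}T^l|\le t^l$, and so $|\log\det(\mathrm{Id}+T)|\le2t$. Since $\Psi$ is triangular, the Jacobian of (6) is therefore

$$\det(\mathrm{Id}+E_{11})\,(2m_0)^k\prod_{j=1}^k(1-\zeta_j^2)^{k-j}\,e^{O(1/k)}.$$

The logarithm of its absolute value differs from a constant by $O(|h|_k+1/k)$. The logarithm of the density of $(h,\eta)$ in Lemma 1(a) differs from a constant by $O(|h|_k+|N_0|)$. With (7), this gives the asserted density.

When $k$ increases by one, these constants acquire factors bounded above and away from zero. For the determinant, this is because the ratio of successive values is the last diagonal entry of $(\mathrm{Id}+E_{11})^{-1}$, which is $1+O(1/k)$. Hence $\varpi_{k+1}\asymp\varpi_k$.

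(b) The integral equals $\sum_{j\ge0}g_jD_j$, where $g_j$ are the Fourier coefficients of $g=\lambda^{-1/\alpha_0}e^{\lambda\tau/2}$ as a function of $\vartheta$. With $w=e^{i\vartheta}$ we have $\lambda=\frac\ell{2\rho}(1-\rho w)(1-\rho/w)$. Hence $g=(1-\rho w)^{-1/\alpha_0}\tilde g(w)$, where $\tilde g$ is analytic in $\rho<|w|<\infty$ and $\tilde g(1/\rho)>0$. Multiplying the two series and using dominated convergence gives

$$g_j\sim\tilde g(1/\rho)\,j^{1/\alpha_0-1}\rho^j/\Gamma(1/\alpha_0).$$

Since $R\ge2/\rho$, the terms with $j\le k$ contribute $O(g_k|D|_k)=o(g_k)$.

Let $\tilde D$ correspond to $h=0$ and the same $\eta$. By (5), $|D_{k+i}-\tilde D_{k+i}|\lesssim\min(1,R^i|h|_k)$. Dominated convergence and (7) give

$$g_k^{-1}\sum_jg_jD_j=\sum_{i\ge1}\rho^i\tilde D_{k+i}+o(1).$$

Subtract the two recursions (2), with $h=0$ and all functions evaluated at $\rho$. This yields

$$\sum_{i\ge1}\rho^i\tilde D_{k+i}=\frac{2m_0^0\kappa_k^0\,(\phi_k-\phi_k^0)}{(1-\phi_0)(1-\phi_0^0)\prod_{j=1}^k(1+\zeta_j^0\phi_j)(1+\zeta_j^0\phi_j^0)}.$$

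By Schwarz's lemma, $|\phi_j-\phi_j^0|\le2\rho^{k-j}$. By (2), $|\phi_j^0|\le\sum_{i\ge1}\rho^i|\zeta_{j+i}^0|$, so $(\phi_j^0)$ is square summable. Consequently $\kappa_k^0$ and the denominator tend to positive constants, uniformly in $\eta$, and $\phi_k^0\to0$. Since $\phi_k=\rho\xi_k$, the result follows. □

From now on $k=k_n$, so that $K^k=n^{o(1)}$ for any fixed $K$. We condition the prior on $|s-1|\le1/n$, which does not change the posterior of $\theta$. Write $\|\cdot\|$ for the $L_2(P_0)$ norm, $\mathbb G_n$ for the empirical process and $d_H$ for the Hellinger distance. Put $\chi=(\alpha-\alpha_0,\beta-\beta_0)$ and $Y=(Xe^{-Z^T\beta_0})^{\alpha_0}$.

For $u\in\mathcal H$ with $u(0)=0$, define the score

$$\operatorname{sc}u=\Delta\frac{u'(Y)}{S_0'(Y)}+(1-\Delta)\frac{u(Y)}{S_0(Y)}.$$

Its squared norm is $\int u'^2G/|S_0'|+E\{u(V)^2/S_0(V)\}$. Since $E\,u(V)^2=\int2uu'G$, (A2) and (3) give $\|\operatorname{sc}u\|\asymp\|u\|_{\mathcal H}$. Put $L=L'+L''$, where

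$$L'=(\alpha-\alpha_0)\operatorname{sc}u_*-\alpha_0(\beta-\beta_0)^TZ\operatorname{sc}(xS_0')+\sum_{j=1}^kN_j\operatorname{sc}u_j,\qquad L''=\sum_{j>k}N_j\operatorname{sc}u_j.$$

Note that $\|L''\|\lesssim\sigma_{k+1}\le n^{-1/2}$.

**Lemma 4.** *(a) For all real $\chi,N_1,\dots,N_k$,*

$$|\chi|\lesssim k\|L'\|,\qquad|N_j|\lesssim k\|L'\|/(j\sigma_j)\quad(1\le j\le k).$$

*(b) For a large $K_1$, the posterior probability of $\Omega_n=\{\|L'\|\le K_1n^{-1/2}\log n\}$ tends to one in probability.*

*(c) Uniformly on $\Omega_n$, the log likelihood ratio is $l_n=\sqrt n\,\mathbb G_nL-\frac n2\|L\|^2+o_P(1)$.*

**Proof.** (a) Choose $x_0$ so small that $\operatorname{Var}(Z|V>x_0)$ is nonsingular and $(xS_0')'/S_0'\ge1/2$ on $[0,x_0]$. Conditionally on $\{\Delta=1,\ Y\le x_0<V\}$, the variables $Y$ and $Z$ are independent, and $L'$ is affine in $Z$ given $Y$. Taking the conditional variance gives $|\beta-\beta_0|\lesssim\|L'\|$.

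The other terms of $L'$ therefore have a sum of norm $O(\|L'\|)$. By Lemma 2(a),

$$\sum_{j=1}^k\{\sigma_jN_j+(\alpha-\alpha_0)d_j\}^2+(\alpha-\alpha_0)^2\sum_{j>k}d_j^2\lesssim\|L'\|^2.$$

Now use Lemma 2(c), which also implies $|d_j|\lesssim1/j$.

(b) We first obtain a Hellinger rate. The map $(\alpha,\beta,S_H)\mapsto P_\theta$ is Lipschitz from $\mathbb R^{p+1}\times C^2$ to $d_H$. For $(\alpha,\beta)$, this follows from the Weibull family, since mixing and censoring reduce $d_H$. For $S_H$, it follows because $S_H$ and $|S_H'|$ are bounded away from zero on $[0,\bar x]$. Truncation of Taylor series shows that $\{S_H\}$ has $\varepsilon$-entropy $O(\log^2(1/\varepsilon))$ in $C^2$.

Theorem 7.1 of Ghosal et al. (2000) then gives tests of $P_0$ against $\{d_H>K_2n^{-1/2}\log n\}$ with both errors at most $\exp(-cK_2^2\log^2n)$, for all large $K_2$.

Choose $k^*=O(k)$ with $\sigma_{k^*}\le n^{-4}$. By Lemma 3(a) at level $k^*$, the set where $|\chi|\le n^{-3}$ and $\max_{j\le k^*}|N_j|\le n^{-3}$ has prior mass at least $e^{-K\log^2n}$. On this set $\|P_\theta^n-P_0^n\|_1\to0$ uniformly, by Lemma 2. Hence $\int e^{l_n}d\Pi\ge\frac12e^{-K\log^2n}$ with probability tending to one. Together with the tests, this shows that the posterior concentrates on $d_H(P_\theta,P_0)\le K_2n^{-1/2}\log n$. It remains to show that every such $\theta$ lies in $\Omega_n$.

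Let $[a_0,A_0]\subset(0,\infty)$ contain the prior range of $\alpha$. For small $t$, uniformly in $\theta$ and the covariate,

$$\log\{1-S(t|z)\}=\alpha\log t-\alpha z^T\beta+\log\!\int\!\lambda\,dH+O(t^{a_0}),$$

and $1-S(t|z)\gtrsim t^{A_0}$. Choose $t_0$ with $\operatorname{Var}(Z|C>t_0)$ nonsingular. For $t\le t_0$, comparison of $P(X>t|Z)$ under $\theta$ and $\theta_0$ gives

$$E\Big[\Big|(\alpha-\alpha_0)\log t-Z^T(\alpha\beta-\alpha_0\beta_0)+\log\frac{\int\lambda\,dH}{\int\lambda\,dH_0}\Big|;\ C>t_0\Big]\lesssim t^{-A_0}d_H+t^{a_0}.$$

Using this at $t$ and $t/2$, with $t$ a small negative power of $n$, we get $|\chi|\lesssim n^{-c}$. At $(\alpha_0,\beta_0,H)$ the likelihood ratio is $1+\operatorname{sc}(S_H-S_0)$, which is uniformly bounded. Hence $\|\operatorname{sc}(S_H-S_0)\|\lesssim d_H+|\chi|$, and $\|L'\|\lesssim n^{-c}$.

Put $e_\theta=|\chi|+\|S_H-S_0\|_{C^2}$. By part (a) and Lemma 2,

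$$e_\theta\le n^{o(1)}(\|L'\|+n^{-1/2}).\tag{8}$$

With $Y_\theta=Y^{\alpha/\alpha_0}e^{-\alpha Z^T(\beta-\beta_0)}$, the likelihood ratio is

$$1+f_\theta=\Delta\frac{\alpha Y_\theta S_H'(Y_\theta)}{\alpha_0YS_0'(Y)}+(1-\Delta)\frac{S_H(Y_\theta)}{S_0(Y)}.$$

Let $W=1+\Delta Y^{-1/10}$, which has a finite eighth moment. For small $\chi$, Taylor's formula gives

$$|f_\theta|\lesssim e_\theta W,\qquad|f_\theta-L|\lesssim(e_\theta^2+1/n)W,\tag{9}$$

where the term $1/n$ accounts for $s-1$. Since $|f-2(\sqrt{1+f}-1)|\le f^2$, it follows that $\|L'\|\lesssim d_H+e_\theta^2+n^{-1/2}$. By (8) and the bound $\|L'\|\lesssim n^{-c}$, we have $e_\theta^2=o(\|L'\|+n^{-1/2})$. This proves (b).

(c) On $\Omega_n$, (8) gives $e_\theta\le n^{-1/2+o(1)}$. By (9), $\max_{i\le n}|f_\theta(X_i,\Delta_i,Z_i)|$ and the sum of the absolute cubes are uniformly $o_P(1)$. Since $P_0f_\theta=0$,

$$l_n=\sqrt n\,\mathbb G_nf_\theta-\tfrac n2\|f_\theta\|^2-\tfrac{\sqrt n}2\mathbb G_nf_\theta^2+o_P(1).$$

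The classes $\{f_\theta-L\}$ and $\{f_\theta^2\}$ have envelopes $n^{-1+o(1)}W^2$. They are Lipschitz in $(\chi,s,S_H)$ with coefficient $KW^2$, so their bracketing entropies are $O(\log^2(1/\varepsilon))$.

The expected supremum of $|\mathbb G_n|$ over a class is at most a constant times its bracketing integral up to the norm of the envelope (van der Vaart, 1998, Corollary 19.35). Here this is $n^{-1+o(1)}$. Finally, (9) gives $n\|f_\theta\|^2=n\|L\|^2+o(1)$. □

We record two consequences. First, $\sigma_k/\sigma_{k-i}\le K^i/i!$, so

$$\sum_{j=1}^kR^{k-j}\frac k{j\sigma_j}\lesssim\frac1{\sigma_k}.\tag{10}$$

The same bound holds at level $k-2$. Since $\sqrt n\,\sigma_{k-2}\gtrsim k^2$, Lemma 4(a) shows that on $\Omega_n$,

$$|N|_{k-2}\lesssim k^{-2}\log n+R^k/n\to0.\tag{11}$$

Second, on $\Omega_n$,

$$\psi-\psi_0=\Gamma(1+1/\alpha_0)e^{z^T\beta_0}\int\lambda^{-1/\alpha_0}d(sH-H_0)+O(n^{-1/2+o(1)}).\tag{12}$$

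We take $c_0=c_1\Gamma(1+1/\alpha_0)e^{z^T\beta_0}$. The remainder in (12) is $o(r_n)$.

**Proof of Theorem 1.** Let $n\in\mathcal N$, and put $l_n'=\sqrt n\,\mathbb G_nL'-\frac n2\|L'\|^2$. Let $\mathcal Q_n$ be the law of $(\chi,N_0,\dots,N_k)$ with density proportional to $e^{l_n'}$, where $N_0$ is restricted by $|s-1|\le1/n$ and the other coordinates are free.

By Lemma 4(a), $L'$ ranges over a nonrandom space $\mathcal S$ of dimension $k+p+1$, and $\mathcal Q_n$ is well defined. For $f\in\mathcal S$, the variable $\sqrt n\langle L',f\rangle$ is normal under $\mathcal Q_n$, with mean $\mathbb G_nf$ and variance $\|f\|^2$. Also $E|\mathbb G_nf|\le\|f\|$. In particular $n\|L'\|^2=O_P(k)$, so $\mathcal Q_n(\Omega_n)\to1$ in probability.

*Step 1: the later coordinates do not affect the likelihood.* The $N_j$ are bounded, and $\sqrt n\sum_{j>k}\sigma_j\lesssim1/\log k$. Lemma 4(c) therefore gives, on $\Omega_n$,

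$$|l_n-l_n'|\le\Xi+o_P(1),\qquad\Xi=Kn\sum_{j>k}|\langle L',\operatorname{sc}u_j\rangle|.$$

Project each $\operatorname{sc}u_j$ onto $\mathcal S$. Then $\Xi$ is at most an $o_P(1)$ term depending only on the data, plus $O(1/\log k)$ times a convex combination of absolute values of variables that are standard normal under $\mathcal Q_n$. By Jensen's inequality,

$$\int e^{2\Xi}d\mathcal Q_n\to1\quad\text{in probability.}\tag{13}$$

*Step 2: the earlier coordinates are small under $\mathcal Q_n$.* By Lemma 4(a), $N_j=\langle L',f_j\rangle$ for some $f_j\in\mathcal S$ with $\|f_j\|\lesssim k/(j\sigma_j)$. Use (10) and $\sqrt n\,\sigma_k\ge\log k$. Then $|N|_k$ is at most a data-dependent $O_P(1/\log k)$ term, plus $O(1/\log k)$ times another such convex combination.

Put $\delta_n=(\log k)^{-1/4}$. By the inequalities of Jensen and Chernoff, with probability tending to one,

$$\mathcal Q_n(|N|_k>\delta_n/2)\le2\exp\{-c(\log k)^{3/2}\}.\tag{14}$$

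*Step 3: the posterior near the truth.* Let $\Omega_n'=\Omega_n\cap\{|N|_k\le\delta_n\}$. Let $Z_n$ be the product of $\varpi_k$, the prior density of $(\alpha,\beta)$ at the truth, and the normalizing integral of $\mathcal Q_n$. We omit the common factor that comes from conditioning on $s$.

By Lemma 3(a), the restriction of $Z_n^{-1}e^{l_n}d\Pi$ to $\Omega_n'$ has a density with respect to $\mathcal Q_n\otimes\mathcal B_k$. The logarithm of this density is at most $\Xi+o_P(1)$ in absolute value. By (13) and (14), the restriction is within $o_P(1)$ of $\mathcal Q_n\otimes\mathcal B_k$ in total variation.

*Step 4: the rest of $\Omega_n$.* By (11) and Lemma 3(a) at level $k-2$, the marginal prior density of $(\chi,N_{\le k-2})$ is $O(\varpi_k)$ on the projection of $\Omega_n$.

Divide the $(N_{k-1},N_k)$-plane into squares of side $k^{-5}$. Since $\sqrt n\,\sigma_{k-1}\lesssim k^2$, moving a point of $\Omega_n$ within its square changes $\sqrt nL'$ by $O(k^{-3})$ in norm. It thus changes $l_n'$ and $\Xi$ by $o_P(1)$, and $|N|_k$ by less than $\delta_n/2$. Bounding the integrand by a constant times its average over each square, we obtain, with probability tending to one,

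$$Z_n^{-1}\int_{\Omega_n\setminus\Omega_n'}e^{l_n}d\Pi\lesssim k^{10}\int_{|N|_k>\delta_n/2}e^{\Xi}\,d\mathcal Q_n.$$

The right side is $o_P(1)$ by (13), (14) and the Cauchy–Schwarz inequality.

Steps 3 and 4 and Lemma 4(b) show that the posterior concentrates on $\Omega_n'$. They also show that the posterior law of $(\zeta_j)_{j>k}$ is within $o_P(1)$ of $\mathcal B_k$ in total variation. On $\Omega_n'$, Lemma 3(b) and (12) give $(\psi-\psi_0)/r_n=\xi_k+o(1)$ uniformly. Lemma 1(b) completes the proof. □

**Proof of Theorem 2.** (a) Lemma 4, (11) and (12) hold for all large $n$. Lemma 3(b) at level $k-2$ shows that $|\psi-\psi_0|\le\{\rho^{-2}+o(1)\}r_n$ on $\Omega_n$.

(b) Let $k'$ be $k$ or $k+1$, and let $\xi'\in(-1,1)$. Apply Lemma 3(a) at level $k'$, with $N_{\le k'}=0$ and $\eta=(\xi',0,0,\dots)$. The resulting measure has $s=1$ and $\xi_{k'}=\xi'$. Call its mixing distribution $H_n$. By Lemma 3(b),

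$$\{\psi(\theta_n)-\psi_0\}/r_n\to\rho^{k'-k}\xi'.$$

The chi-squared divergence of $P_{\theta_n}$ from $P_0$ is $\|\sum_{j>k'}N_j\operatorname{sc}u_j\|^2\lesssim\sigma_{k'+1}^2$. This is $o(1/n)$ along all integers if $k'=k+1$, and along $\mathcal N$ if $k'=k$. In either case $\|P_{\theta_n}^n-P_0^n\|_1\to0$. □
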